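\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\sect}[1]{\par\bigskip\noindent\textbf{#1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\begin{document}

\begin{center}
\textbf{On exact recovery of the location of a cusp and the limit distributions\\ of estimators when the Hurst parameter is zero}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract.} Kordzakhia, Kutoyants, Novikov and Hin described the Bayesian and maximum likelihood estimators of the location of a finite-energy cusp in white noise through fractional Brownian motion with Hurst parameter $0<H<1$. We study cusps of infinite energy, which begin at $H=0$. For every monotone cusp, every noise level and every prior, we prove that the location can be found without error if and only if an explicit series diverges. When the series converges, even the presence of the signal cannot be established with certainty. The same series determines which measures are annihilated by Gaussian multiplicative chaos, including measures of the critical dimension. We also show that at $H=0$ the two estimators no longer share a rate. At the critical noise level the logarithms of their errors have half-normal and arcsine limits, on different scales. Finally, as $H\to0$, the typical error of the Bayesian estimator becomes exponentially larger than that of the maximum likelihood estimator.

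\sect{1. Introduction and main results.} In the theory of Ibragimov and Khasminskii \cite{IK}, the Bayesian estimator (BE) and the maximum likelihood estimator (MLE) are studied through the limit of the normalized likelihood ratio. When this method applies, the two estimators converge at a common rate. A standard irregular example is the location $\theta$ of a cusp observed in white noise,
\begin{equation}\label{model}
dX_t=[S(t-\theta)+h(t,\theta)]\,dt+\varepsilon\,dw_t,\quad 0\le t\le T,\quad \theta\in\Theta=[\theta_1,\theta_2]\subset(0,T),
\end{equation}
where $w$ is a standard Brownian motion, $h$ is smooth and $S$ is the function
\[
q_\alpha(t)=(aI\{t\ge0\}+bI\{t<0\})|t|^\alpha,\qquad a,b\ge0,\quad a+b>0 .
\]
Chernoyarov, Dachian and Kutoyants \cite{CDK} treated $a=b$, $0<\alpha<\frac12$. Kordzakhia, Kutoyants, Novikov and Hin \cite{KKNH} represented the fractional Brownian motion (fBm) $W^H$, $H=\alpha+\frac12$, as a stochastic integral of $q_\alpha$. This allowed them to reach the range $|\alpha|<\frac12$, which includes unbounded signals; see also the survey \cite{DKKN}. As $\varepsilon\to0$, the errors of the BE (the posterior mean) and of the MLE, divided by a constant times $\varepsilon^{1/H}$, converge to
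\[
\zeta_H=\frac{\int uZ^{(H)}_u\,du}{\int Z^{(H)}_u\,du}\quad\text{and}\quad \xi_H=\argmax_{u}Z^{(H)}_u,\qquad Z^{(H)}_u=\exp\{W^H_u-|u|^{2H}/2\}.
\]
In the simulations of \cite{KKNH} the advantage of the BE in variance grows as $H$ decreases. Discretization errors made these simulations unreliable below $H=0.3$.

The restriction $H>0$ says that the signal has finite energy. If $\int S^2=\infty$, the laws $P_\theta$ of $X$ are pairwise singular, which suggests that $\theta$ can be found exactly. Davis and Monroe \cite{DM} showed that the situation is more delicate. Put
\[
\gamma^2=(a^2+b^2)/\varepsilon^2 .
\]
For the one-sided cusp with $\alpha=-\frac12$ and uniformly distributed $\theta$, they proved that the law of $X$ is absolutely continuous with respect to the law $P^0$ of the noise if $\gamma^2<1$, and singular if $\gamma^2>2$. The density is the total mass of a Gaussian multiplicative chaos (see Shamov \cite{Sh}), so Kahane's theorem \cite{K85} places the transition in this example at $\gamma^2=2$. Our first result decides the question for all monotone cusps and all priors.

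Call $S$ a \emph{monotone cusp} if it is nonnegative, integrable, nondecreasing for $t<0$ and nonincreasing for $t>0$. About $h$ we assume only that it is measurable and that $h(\cdot,\theta)\in L^2$. Moving a bounded part of the signal into $h$, we suppose that $S(t)=0$ for $|t|>r_0$, where $r_0$ is smaller than the distance from $\Theta$ to the boundary of the observation window. Let $\int S^2=\infty$, and define radii $r_n\downarrow0$ by
\[
\varepsilon^{-2}\int_{|t|>r_n}S^2(t)\,dt=n,\qquad n\ge1 .
\]
Let $\pi$ be any probability measure on $\Theta$, and write $\pi(\theta,r)=\pi\{x:|x-\theta|\le r\}$. For $\theta$ in the support of $\pi$ set
\begin{equation}\label{phi}
\ell_n(\theta)=-\log\pi(\theta,r_n),\qquad
\varphi_n(\theta)=\max\Big\{1,\ \frac1{\sqrt n}\inf_{m\ge n}\Big(\ell_m(\theta)-\frac m2\Big)\Big\},
\end{equation}
\begin{equation}\label{R}
\cR=\Big\{\theta:\ \sum_{n\ge1}\frac{\varphi_n(\theta)}{n}\,e^{-\varphi_n^2(\theta)/2}=\infty\Big\}.
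\end{equation}

\head{Theorem 1.} \textit{Let $S$ be a monotone cusp of infinite energy, and let $\varepsilon>0$ and $\pi$ be arbitrary.}

\textit{(a) There is an estimator $\theta^*$ such that $P_\theta(\theta^*=\theta)=1$ for $\pi$-almost all $\theta\in\cR$. The measure $\int_{\cR}P_\theta\,\pi(d\theta)$ is singular with respect to $P^0$.}

\textit{(b) Every estimator $\bar\theta$ satisfies $P_\theta(\bar\theta=\theta)=0$ for $\pi$-almost all $\theta\notin\cR$. If a Borel set $G$ is disjoint from $\cR$ and $\pi(G)>0$, then $\int_GP_\theta\,\pi(d\theta)$ is equivalent to $P^0$.}

\textit{The same holds when $t\in[0,T]^d$, $w$ is a Brownian sheet, $\Theta\subset(0,T)^d$ is compact and $S$ is a nonincreasing function of $|t|$ with the other properties above.}

\medskip
Thus the largest possible probability of finding $\theta$ exactly is $\pi(\cR)$. The uniform prior gives a statement that involves no prior at all.

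\head{Corollary 1.} \textit{In model \eqref{model} with a monotone cusp of infinite energy, an estimator satisfying $P_\theta(\theta^*=\theta)=1$ for every $\theta\in[\theta_1,\theta_2]$ exists if and only if the series in \eqref{R}, computed with $\ell_m=\log(1/r_m)$, diverges.}

\medskip
For $q_\alpha$ with $-1<\alpha<-\frac12$ exact recovery is therefore possible at every noise level. For $\alpha=-\frac12$ it is possible if and only if $\gamma^2\ge2$. The boundary in the class of all signals lies at a finer scale. If
\[
\varepsilon^{-2}\int_{|t|>e^{-L}}S^2(t)\,dt=2L-c\sqrt{L\log\log L}+O(1),\qquad L\to\infty,
\]
then exact recovery is possible if and only if $c\le4$.

Theorem 1 also answers a question about multiplicative chaos. In Kahane's theory \cite{K85,K87} every measure splits into a part that the chaos annihilates and a part that it preserves in the mean, and the problem is to identify these parts. The known criteria do so when the local dimension of the measure is strictly below or above $\gamma^2/2$ \cite{K85,Be}, and in special critical cases such as Lebesgue measure. Barral and Jin \cite{BJ} studied the analogous problem for cascades acting on ergodic measures. Lacoin \cite{La} gave a condition, in terms of envelopes of a Bessel process, for the existence of the renormalized critical chaos of a singular measure. We know of no earlier criterion that covers every measure.

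\head{Corollary 2.} \textit{Let $\gamma>0$ and let $\pi$ be a probability measure on a compact set $\Theta\subset\mathbb R^d$. Let $Y_\delta$, $0<\delta<1$, be continuous centred Gaussian fields on $\Theta$ with covariances $-\gamma^2\log(|x-y|+\delta)+O(1)$, uniformly in $x,y,\delta$. Put $M_\delta(dx)=\exp\{Y_\delta(x)-\frac12\E Y_\delta^2(x)\}\pi(dx)$, and define $\cR$ with $r_n=e^{-n/\gamma^2}$. Then $M_\delta(\cR)\to0$ in probability as $\delta\to0$, while the variables $M_\delta(\Theta\setminus\cR)$ are uniformly integrable.}

\medskip
We next turn to the BE and the MLE at $H=0$. To have a likelihood function, we cap the signal at a resolution $\delta\to0$:
\begin{equation}\label{cap}
S^\delta(t)=(aI\{t\ge0\}+bI\{t<0\})\max(|t|,\delta)^{-1/2}I\{|t|\le r_0\},\qquad h=0 .
\end{equation}
Let $\hat\theta_\delta$ be the MLE and $\tilde\theta_\delta$ the BE for a prior $\pi$ with a continuous positive density on $\Theta$. Put $L=\log(1/\delta)$, and measure the accuracy of an estimator by
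\[
\cA(\bar\theta)=-\log(|\bar\theta-\theta|+\delta).
\]

\head{Theorem 2.} \textit{Consider model \eqref{model} with the signal \eqref{cap}. Let $\theta\in(\theta_1,\theta_2)$ and $\delta\to0$.}

\textit{(i) If $\gamma<\sqrt2$ is fixed, then $\int P_\theta(|\bar\theta_\delta-\theta|\le\eta_\delta)\,\pi(d\theta)\to0$ for all estimators $\bar\theta_\delta$ and all $\eta_\delta\to0$.}

\textit{(ii) Let $\gamma=\sqrt2+\kappa/\sqrt L$ with $\kappa\in\mathbb R$, let $B$ be a standard Brownian motion, and let $\tau$ maximize $B_s+\kappa s$ over $[0,1]$. Then}
\[
\Big(\frac{\cA(\hat\theta_\delta)}{L},\ \frac{\cA(\tilde\theta_\delta)}{\sqrt{2L}}\Big)\overset{d}{\longrightarrow}\Big(\tau,\ \max_{0\le s\le1}(B_s+\kappa s)\Big).
\]
\textit{The MLE is optimal on this scale: for all estimators $\bar\theta_\delta$ and $0<x<1$,}
\begin{equation}\label{opt}
\limsup_{\delta\to0}\int P_\theta(|\bar\theta_\delta-\theta|\le\delta^x)\,\pi(d\theta)\le P(\tau\ge x).
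\end{equation}

\textit{(iii) If $\gamma>\sqrt2$ is fixed, then in probability}
\[
\cA(\hat\theta_\delta)/L\to1,\qquad \cA(\tilde\theta_\delta)/L\to\min(1,\gamma^2-\sqrt2\gamma).
\]

For $\kappa=0$ the error of the MLE is $\delta$ raised to a random power with the arcsine law, whereas the error of the BE exceeds every positive power of $\delta$. The BE has the slower rate in the whole range $2\le\gamma^2<2+\sqrt3$. This reversal is already present in the limit variables of \cite{KKNH}.

\head{Theorem 3.} \textit{As $H\to0$, in probability,}
\[
H|\xi_H|^{2H}\to2,\qquad H|\zeta_H|^{2H}\to(2+\sqrt3)\,e^{\sqrt3-2}=2.854\ldots
\]

Hence, at any fixed confidence level, the symmetric asymptotic interval centred at the BE is longer than the one centred at the MLE by the factor $\exp\{(0.1779\ldots+o(1))/H\}$. This is compatible with the optimality of the BE in mean square, because second moments can be determined by rare large errors.

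Section 2 contains an integral test, from which Theorem 1 and its corollaries are derived in Section 3. Theorems 2 and 3 are proved in Sections 4 and 5. Throughout, $C$ denotes a generic positive constant, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$.

\sect{2. An integral test for irregular boundaries.}

The usual form of Kolmogorov's test (see \cite{IM}) assumes that $\varphi_n$ is monotone. This can fail in \eqref{phi}, so we prove the version that we need. Let $B$ be a standard Brownian motion and $\bar\Phi(x)=P(B_1>x)$.

\head{Proposition 1.} \textit{Let $g_n\in[-\infty,\infty)$ be nondecreasing, $\varphi_n=\max(1,g_n/\sqrt n)$ and $\Sigma=\sum_n n^{-1}\varphi_ne^{-\varphi_n^2/2}$. If $\Sigma<\infty$, then almost surely $B_{n+1}<g_n$ for all large $n$. If $\Sigma=\infty$, then almost surely $B_n>g_n$ infinitely often.}

\head{Proof.} Let $\Sigma<\infty$. If $\varphi_m\le x$, then $\varphi_n\le\sqrt2x$ for $m/2\le n\le m$, and the contribution of these $n$ to $\Sigma$ is at least a positive constant depending only on $x$. Hence $\varphi_n\to\infty$.

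Let $\sigma_y$ be the hitting time of the level $y$, and let $N$ be large. Suppose that $\sigma_{g_n}\le n+1$ for some $n\ge N$, and take the least such $n$. Since $g$ is nondecreasing, either $n=N$ or $\sigma_{g_n}\in(n,n+1]$. We have $P(\sigma_{g_N}\le N+1)\to0$ and
\[
P(n<\sigma_{g_n}\le n+1)=\int_n^{n+1}\frac{g_n}{\sqrt{2\pi t^3}}\,e^{-g_n^2/(2t)}dt\le C\frac{\varphi_n}ne^{-\varphi_n^2/2}+Ce^{-n/8},
\]
where the two terms cover the cases $\varphi_n^2\le n$ and $\varphi_n^2>n$. Summing over $n>N$ and letting $N\to\infty$ proves the first statement.

For the second statement, let $V,V'$ be jointly normal standard variables with correlation $\rho\ge0$, and let $1\le x\le y$. We claim that
\begin{align}
P(V>x,V'>y)&\le\sqrt{\bar\Phi(x)\bar\Phi(y)}\;e^{-(1-\rho)y^2/16},\label{two1}\\
P(V>x,V'>y)&\le C\bar\Phi(x)\bar\Phi(y)\qquad\text{if }\rho y^2\le1.\label{two2}
\end{align}
Recall that $e^{z^2/2}\bar\Phi(z)$ decreases. If $y^2-x^2\ge(1-\rho)y^2/4$, then \eqref{two1} follows from the trivial bound $\bar\Phi(y)$. Otherwise it follows from the bound $P(V+V'>2x)=\bar\Phi(z)$, where $z^2=2x^2/(1+\rho)\ge y^2+(1-\rho)y^2/4$. Inequality \eqref{two2} is trivial for $x<2$. For $x\ge2$, the event implies that either $V'>3y$, or $V'>y$ and $V-\rho V'>x-3/x$. Its probability is thus at most $\bar\Phi(3y)+\bar\Phi(y)\bar\Phi(x-3/x)$, which gives \eqref{two2}.

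Let $\Sigma=\infty$. The indices with $\varphi_n^2>n$ contribute a finite amount, and we omit them from all sums. Put
\[
p_n=\bar\Phi(\varphi_n),\qquad \nu_N=\sum_{n\le N}\frac{\varphi_n^2}{n}I\{B_n>\varphi_n\sqrt n\},
\]
so that $\E\nu_N\to\infty$. For a pair $m,n$ the correlation is $\rho=\sqrt{\min(m,n)/\max(m,n)}$; let $y=\max(\varphi_m,\varphi_n)$. By \eqref{two2}, the pairs with $\rho y^2\le1$ contribute at most $C(\E\nu_N)^2$ to $\E\nu_N^2$. By \eqref{two1} and the inequality $2\varphi_m\varphi_n\sqrt{p_mp_n}\le\varphi_m^2p_m+\varphi_n^2p_n$, the other pairs contribute at most
\[
\sum_{m\le N}\frac{\varphi_m^2p_m}{m}\sum_{n:\,\rho y^2>1}\frac{\varphi_m\varphi_n}{n}\,e^{-(1-\rho)y^2/16}.
\]
The inner sum is bounded uniformly in $m$. Indeed, the term $n=m$ is at most $1$. If $m/4\le n\le4m$ and $k=|n-m|\ge1$, then $1-\rho\ge k/(Cm)$. The term is then at most $C\varphi_m(mk)^{-1/2}\exp\{-\varphi_m^2k/(Cm)\}$, and the sum of these bounds over $k$ is at most $C$. For the remaining $n$ we have $\rho\le\frac12$, so the term is at most $C/(ny^2)\le C\rho/n$, and $\sum_n\rho/n\le C$.

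Thus $\E\nu_N^2\le C(\E\nu_N)^2+C\E\nu_N$. By the Paley--Zygmund inequality, $\nu_N\to\infty$ with positive probability. The Hewitt--Savage zero-one law completes the proof.

\head{Remark 1.} Since $\sum_n((n+1)^{1/4}-n^{1/4})^2<\infty$, the sequences $(B_n)$ and $(B_n\pm n^{1/4})$ have equivalent laws. Every almost sure property of the first is therefore shared by the other two. This margin absorbs all the polynomial losses in the next section, and is the reason why the necessary and the sufficient conditions coincide.

\sect{3. Cusp-type signals of infinite energy.}

We work in dimension $d\ge1$, allowing asymmetric $S$ when $d=1$. By the Cameron--Martin theorem, removing $h$ replaces each $P_\theta$ by an equivalent measure, and this affects no statement of Theorem 1. So let $h=0$. We may also assume that $\varepsilon=1$ and that $\Theta$ is the support of $\pi$. Put
\[
S_n=S\,I\{|t|>r_n\},\qquad U_n(x)=\int S_n(t-x)\,dX_t,\qquad \Lambda_n(G)=\int_Ge^{U_n(x)-n/2}\,\pi(dx).
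\]
We define $U_n(x)$ as the limit of integrals of smooth functions that converge to $S_n(\cdot-x)$ boundedly, almost everywhere and geometrically fast in $L^2$. It is then one measurable function of $(x,X)$, valid under $P^0$ and under every $P_\theta$. Under $P_\theta$,
\begin{equation}\label{walk}
U_n(\theta)=n+B_n,\qquad B_n=\int S_n(t-\theta)\,dw_t,
\end{equation}
and $(B_n)$ has independent standard normal increments.

\head{Proposition 2.} \textit{Let $\cM=\{m\ge2:\ r_m-r_{m+1}\ge r_m/m^2\}$.}

\textit{(a) For $r>0$ and $R\ge1$, $\displaystyle\int\frac{\pi(\theta,Rr)}{\pi(\theta,r)}\,\pi(d\theta)\le CR^d$.}

\textit{(b) For each $n\ge2$ there is $m\in\cM$ with $m\ge n$ and $r_m\ge r_n/2$.}

\textit{(c) If $m\in\cM$ and $|u|\le r_m/m^2$, then $\|S_m(\cdot-u)-S_m\|^2\le C$.}

\textit{(d) If $0\le n<N$ and $|u|\ge4m^3r_m$ for all $n<m<N$, then $\langle S_N-S_{n+1},S_N(\cdot-u)\rangle\le C$.}

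\head{Proof.} (a) A ball of radius $Rr$ is covered by $CR^d$ sets of diameter $r$. The integral of $1/\pi(\theta,r)$ with respect to $\pi$ over each of them is at most $1$. Now apply Fubini's theorem.

(b) For $j\ge2$ outside $\cM$ we have $r_{j+1}>(1-j^{-2})r_j$, and $\prod_{j\ge2}(1-j^{-2})=\frac12$. Since $r_j\to0$, there is a first $m\ge n$ in $\cM$, and it satisfies $r_m\ge r_n/2$.

(c) Write $\bar S(r)=\max_{|t|=r}S(t)$. Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, the squared norm is at most $|u|$ times the total variation of $S_m^2$. Integration by parts in the radial variable bounds this variation by $C(\bar S^2(r_m)r_m^{d-1}+m/r_m)$. The energy between the radii $r_{m+1}$ and $r_m$ equals $1$, so monotonicity gives $\bar S^2(r_m)r_m^d/m^2\le C$. This proves (c).

(d) We may assume $n+1<N$, so that $|u|\ge4r_{n+1}$. On the support of $S_N-S_{n+1}$ we have $S_N(t-u)\le\bar S(|u|/2)$. The energy outside the radius $|u|/4$ is at most $n+1$, hence $\bar S^2(|u|/2)\le C(n+1)|u|^{-d}$. By the Cauchy--Schwarz inequality on each annulus,
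\[
\int(S_N-S_{n+1})\,dt\le C\sum_{n<m<N}r_m^{d/2}\le C|u|^{d/2}\sum_{m>n}m^{-3/2}\le C|u|^{d/2}(n+1)^{-1/2}.
\]
Multiplying the bounds completes the proof.

\medskip
Let $P^N_\theta$ be the law of $X$ when $S$ is replaced by $S_N$. Define
\[
\Psi(\theta,x)=1+\sum_{n\ge1}e^{\ell_n(\theta)-n^{1/4}}I\{|x-\theta|\le4n^3r_n\}.
\]
By Proposition 2(a), $\iint\Psi\,d\pi\,d\pi\le1+C\sum_n n^{3d}e^{-n^{1/4}}<\infty$.

\head{Proposition 3.} \textit{There is a function $\omega(c)\to0$, $c\to\infty$, with the following property. For every finite Borel partition $(G_j)$ of $\Theta\setminus\cR$, all Borel sets $D_j$ of trajectories and all $c>0$,}
\begin{equation}\label{key}
\sum_j\int_{G_j}P_\theta(D_j)\,\pi(d\theta)\le\omega(c)+Ce^{c/2}\Big(\sum_j\iint_{G_j\times G_j}\Psi\,d\pi\,d\pi\Big)^{1/2}\Big(\sum_jP^0(D_j)\Big)^{1/2}.
\end{equation}
\textit{The same inequality holds with $P_\theta^N$ in place of $P_\theta$, for every $N\ge1$.}

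\head{Proof.} Put $\ell_0=0$, $Z^N_\theta=dP^N_\theta/dP^0=e^{U_N(\theta)-N/2}$ and
\[
\Omega^N_\theta=\Big\{U_{n+1}(\theta)-\frac{n+1}2\le\ell_n(\theta)-n^{1/4}+c\ \text{ for }0\le n<N\Big\}.
\]
Formula \eqref{walk} also holds under $P^N_\theta$ for $n\le N$. Apply Proposition 1 and Remark 1 to
\begin{equation}\label{g}
g_n=\inf_{m\ge n}(\ell_m(\theta)-m/2).
\end{equation}
They show that $\inf_NP^N_\theta(\Omega^N_\theta)\to1$ as $c\to\infty$, for every $\theta\notin\cR$. Hence
\[
\omega(c):=\int_{\Theta\setminus\cR}\big(1-\inf_NP^N_\theta(\Omega^N_\theta)\big)\,\pi(d\theta)\to0 .
\]

Given $\theta$ and $x$, put $u=x-\theta$. Let $n$ be the largest index in $[1,N-1]$ with $|u|\le4n^3r_n$, and let $n=0$ if there is none. On $\Omega^N_\theta$,
\[
Z^N_\theta\le e^{\ell_n(\theta)-n^{1/4}+c}\exp\{U_N(\theta)-U_{n+1}(\theta)-(N-n-1)/2\}.
\]
Therefore, by Proposition 2(d),
\begin{equation}\label{second}
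\E^0\big[Z^N_\theta I(\Omega^N_\theta)Z^N_x\big]\le e^{\ell_n(\theta)-n^{1/4}+c}\exp\langle S_N-S_{n+1},S_N(\cdot-u)\rangle\le Ce^c\,\Psi(\theta,x).
\end{equation}
Thus $\Lambda_N(G_j)$ is a sum of two nonnegative terms. The first, $\int_{G_j}Z^N_\theta I(\Omega^N_\theta)\,d\pi$, has second moment at most $Ce^c\iint_{G_j\times G_j}\Psi$ under $P^0$. The means of the second terms add up to at most $\omega(c)$.

The Cauchy--Schwarz inequality now gives \eqref{key} for $P^N_\theta$, and also its version in which the indicators of $D_j$ are replaced by functions with values in $[0,1]$. Since $S_N\to S$ in $L^1$, we have $P^N_\theta\to P_\theta$ weakly on $C([0,T]^d)$. So the inequality holds for $P_\theta$ and continuous functions. Approximating indicators by such functions in $L^1(P^0+\int P_\theta\,d\pi)$ completes the proof.

\head{Proof of Theorem 1.} Steps 1 and 2 prove (a), and Step 3 proves (b).

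\head{Step 1.} Put $\tilde\ell_m=-\log\pi(\theta,r_m/m^2)$. By Proposition 2(a) and the Borel--Cantelli lemma, $\pi$-almost every $\theta$ satisfies
\begin{equation}\label{doubling}
\pi(\theta,2r_m)\le m^{2d+2}\,\pi(\theta,r_m/m^2)\quad\text{for all large }m .
\end{equation}
Fix such a $\theta\in\cR$, and put $\tilde g_m=\tilde\ell_m-m/2-(2d+2)\log m$. By \eqref{doubling} and Proposition 2(b), for each large $k$ there is $m\ge k$ in $\cM$ with $\tilde g_m\le\ell_k-k/2$. So, with $g_n$ from \eqref{g},
\[
\inf\{\tilde g_m:\ m\in\cM,\ m\ge n\}\le g_n\quad\text{for all large }n .
\]
By Proposition 1, $B_n>g_n$ infinitely often. At each such large $n$ there is $m\ge n$ in $\cM$ with $\tilde g_m<B_n$, and given $B_1,\dots,B_n$ the event $B_m>\tilde g_m$ has probability at least $\frac12$. By L\'evy's zero-one law, almost surely $B_m>\tilde g_m$ for infinitely many $m\in\cM$. By Remark 1, almost surely
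\begin{equation}\label{io}
B_m>\tilde g_m+m^{1/4}\quad\text{for infinitely many }m\in\cM .
\end{equation}

\head{Step 2.} Enumerate the open balls $O$ with rational centres and radii. Call $O$ \emph{marked} if $\Lambda_m(O)>m^2$ for infinitely many $m$. Since $\E^0\Lambda_m(O)\le1$, $P^0$-almost surely no ball is marked. If $\theta$ is at distance $s>0$ from $O$, then
\[
\E_\theta\Lambda_m(O)\le\sup_{|u|\ge s}\exp\langle S(\cdot-u),S\rangle\le\exp\Big\{2\bar S(s/2)\int S\,dt\Big\},
\]
so $P_\theta$-almost surely $O$ is not marked.

Now let $\theta\in O$ be as in Step 1, and let $m\in\cM$ be large. For $|u|\le r_m/m^2$, Proposition 2(c) gives
\[
\langle S_m(\cdot-u),S\rangle\ge\langle S_m(\cdot-u),S_m\rangle\ge m-C .
\]
It follows that the $\pi$-average of $U_m$ over the ball of radius $r_m/m^2$ around $\theta$ is at least $m-C+B_m+V_m$. Here $V_m$ is centred Gaussian with variance at most $C$, again by Proposition 2(c), so $|V_m|\le\log m$ for all large $m$ almost surely. Jensen's inequality yields
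\[
\log\Lambda_m(O)\ge-\tilde\ell_m+m/2+B_m-C\log m\ge B_m-\tilde g_m-C\log m .
\]
By \eqref{io}, $O$ is almost surely marked.

Define $\theta^*$ as the limit, as $k\to\infty$, of the centre of the first marked ball of radius less than $1/k$, and as a fixed point if this limit does not exist. Then $P_\theta(\theta^*=\theta)=1$. The event that some ball is marked separates $\int_\cR P_\theta\,d\pi$ from $P^0$.

\head{Step 3.} Inequality \eqref{key} for the trivial partition shows that $\int_GP_\theta\,d\pi$ has a density with respect to $P^0$. Each $P_\theta$ is quasi-invariant under Cameron--Martin shifts, and hence so is this mixture. The set where the density is positive is therefore invariant under each such shift, up to a null set. By the zero-one law for Gaussian measures \cite[Theorem 2.5.2]{Bo}, this set has full measure. This proves the equivalence.

Given $\bar\theta$, apply \eqref{key} with sets $G_j$ of diameter at most $\eta$ and $D_j=\{\bar\theta\in G_j\}$. Every atom of $\pi$ lies in $\cR$, since $\varphi_n=1$ there. Hence the sum of the integrals of $\Psi$ tends to zero as $\eta\to0$. Letting $\eta\to0$ and then $c\to\infty$ gives $\int_{\Theta\setminus\cR}P_\theta(\bar\theta=\theta)\,d\pi=0$. This completes the proof.

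\head{Proof of Corollary 1.} For the uniform prior, \eqref{doubling} holds at every $\theta$, and $\ell_m=\log(1/r_m)+O(1)$. A bounded change of $\ell_m$ changes $\varphi_n$ by $O(n^{-1/2})$. It changes the terms with $\varphi_n\le\sqrt n$ by a bounded factor, and the other terms are summable in any case. So $\cR$ is either $\Theta$ or empty, according to the stated series. In the first case Steps 1 and 2 apply to every $\theta$. In the second case Theorem 1(b) applies.

\head{Proof of Corollary 2.} Take $S$ proportional to $|t|^{-d/2}I\{|t|\le1\}$, normalized so that $r_n=e^{-n/\gamma^2}$, and observe it on a large cube. For bounded $u$,
\begin{equation}\label{logcov}
\langle S_N(\cdot-u),S_N\rangle=-\gamma^2\log(|u|+r_N)+O(1).
\end{equation}
Indeed, the region $|t|\le2(|u|+r_N)$ and the edge of the support contribute $O(1)$, and elsewhere $S(t-u)=S(t)(1+O(|u|/|t|))$.

We first check both claims for the measures $\Lambda_N$ under $P^0$. The decomposition following \eqref{second} shows that $\Lambda_N(\Theta\setminus\cR)$ is uniformly integrable. For a continuous functional $F$ with values in $[0,1]$,
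\[
\limsup_{N\to\infty}\E^0\min(1,\Lambda_N(\cR))\le\E^0F+\int_\cR\E_\theta(1-F)\,\pi(d\theta).
\]
By Theorem 1(a) the right side can be made arbitrarily small.

For $N=\lceil\gamma^2\log(1/\delta)\rceil$, the covariances of $U_N$ and $Y_\delta$ differ by at most a constant $K$. Let $\chi=e^{V-K/2}$, where $V$ is centred normal with variance $K$ and independent of both fields. Kahane's inequality \cite{K85} says that the expectation of a convex function of polynomial growth of the mass of a chaos increases with the covariance kernel. It gives
\[
\E\min(1,\chi M_\delta(\cR))\le\E^0\min(1,\Lambda_N(\cR)),\qquad
\E(M_\delta(\Theta\setminus\cR)-k)^+\le\E^0(\chi\Lambda_N(\Theta\setminus\cR)-k)^+
\]
for all $k>0$. Both claims follow.

\head{Remark 2.} On trees, the idea of deciding degeneracy by the random walk seen from a typical point is the size-biasing method of Waymire and Williams \cite{WW} and Lyons \cite{Ly}; general conditions of this kind are given in \cite{BK}. The truncated second moment in Proposition 3 follows the approach of Berestycki \cite{Be} to subcritical chaos. What makes the criterion exact here is that scales are indexed by energy and the truncation follows the local mass of the prior. The losses are then only polynomial, and Remark 1 removes them.

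\sect{4. Limit distributions of the estimators for $H=0$.}

To bound the error of the BE from below, we must exclude cancellation in the posterior mean.

\head{Proposition 4.} \textit{Let $\log Z$ be a continuous Gaussian process on an interval, and let $\mu$ be a measure with $\int|u|Z\,d\mu<\infty$ almost surely. Let $\psi$ have Cameron--Martin norm at most $1$ for this process. Assume that $|\psi|\le1$, $u\psi(u)\ge0$ and $\mu\{u\psi(u)>0\}>0$. Then for $\eta>0$}
\[
P\Big(\Big|\int uZ\,d\mu\Big|\le\eta\int u\psi Z\,d\mu\Big)\le\sqrt{2e^3\eta}.
\]

\head{Proof.} Put $m(s)=\int uZe^{s\psi}d\mu$, $0\le s\le1$. Then $e^{-1}m'(0)\le m'(s)\le e\,m'(0)$. So the set of $s$ with $|m(s)|\le\eta m'(s)$ has measure at most $2e^2\eta$. By Fubini's theorem there is a nonrandom $s$ for which this event has probability at most $2e^2\eta$. It is the event of the proposition for the shifted process $\log Z+s\psi$. The Cameron--Martin density has second moment at most $e$, and the Cauchy--Schwarz inequality completes the proof.

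\medskip
We also use a theorem of Ding, Roy and Zeitouni \cite[Theorem 1.2]{DRZ}. If centred Gaussian vectors $(V_1,\dots,V_N)$ have covariances $\log(N/(1+|i-j|))+O(1)$, uniformly in $N,i,j$, then
\begin{equation}\label{drz}
\max_iV_i=\sqrt2\log N-\tfrac{3}{2\sqrt2}\log\log N+O_P(1).
\end{equation}

\head{Proof of Theorem 2.} In case (i), the set $\cR$ for the uncapped signal is empty. Choose $N$ with $r_N$ of order $\delta$. Apply \eqref{key} to $P_\theta^N$, with consecutive intervals $G_j$ of length $\eta$ and $D_j=\{\mathrm{dist}(\bar\theta_\delta,G_j)\le\eta\}$. Here $\sum_jP^0(D_j)\le4$. Hence $\int P_\theta^N(|\bar\theta_\delta-\theta|\le\eta)\,d\pi\to0$ as $\eta\to0$, uniformly in $\delta$. Since $\|S^\delta-S_N\|=O(1)$, the probability of any event under the signal $S^\delta$ is at most $C$ times the square root of its probability under $P^N_\theta$. This proves (i).

We treat (ii) and (iii) together. Put $s_L=\sqrt L$ in case (ii) and $s_L=L$ in case (iii). A linear change of time preserves $\gamma$ and changes $L$ by a constant, so we take $T=1$.

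\head{Step 1.} We separate the likelihood into a random walk and a log-correlated remainder. Put
\[
f_u(t)=S^\delta(t-\theta-u)/\varepsilon,\qquad f^{(n)}(t)=f_0(t)I\{|t-\theta|>e^{-n}\},\quad 0\le n\le L.
\]
Up to a factor that does not depend on $u$, the likelihood at $\theta+u$ is $Z(u)=\exp\{\int f_u\,dw+\langle f_u,f_0\rangle\}$. The calculation used for \eqref{logcov} gives
\[
\langle f_u,f_v\rangle=-\gamma^2\log(|u-v|+\delta)+O(1).
\]
It also shows that $\|f^{(n)}\|^2$ and $\langle f_u,f^{(n)}\rangle$ equal $\gamma^2n+O(1)$ for $|u|\le2e^{-n}$. The total variation bound used in Proposition 2(c) gives $\|f_u-f_v\|^2\le C|u-v|/\delta$.

Divide $\Theta-\theta$ into the zones $J_n=\{u:\ e^{-n-1}<|u|+\delta\le e^{-n}\}$, $0\le n\le L$. On $J_n$,
\[
\log Z(u)=\int f^{(n)}dw+\gamma^2n+\eta_n(u)+O(1),\qquad \eta_n(u)=\int(f_u-f^{(n)})\,dw,
\]
\begin{equation}\label{eta}
\E\,\eta_n(u)\eta_n(v)=\gamma^2\log\frac{e^{-n}}{|u-v|+\delta}+O(1).
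\end{equation}
Set
\[
Y_n=\int f^{(n)}dw+\gamma^2n+\sqrt2\gamma(L-n),\qquad Y^*=\max_nY_n,\qquad \beta=\gamma^2-\sqrt2\gamma .
\]
The integrals $\int f^{(n)}dw$ have independent Gaussian increments. So in case (ii) the process $(Y_{\lfloor sL\rfloor}-Y_0)/\sqrt{2L}$, $0\le s\le1$, converges in law to $B_s+\kappa s$ in the uniform norm. In case (iii), $Y_n-Y_0=\beta n+o_P(L)$ uniformly in $n$.

\head{Step 2.} We show that $Y_n$ determines both the maximum and the integral of $Z$ over $J_n$. Cover $J_n$ by at most $Ce^{L-n}$ cells of length $\delta$. The expected supremum of $\eta_n$ over a cell is bounded, by comparison with Brownian motion. Put $\lambda=\min(1,\sqrt2/\gamma)$. By subadditivity of $x^\lambda$, Gaussian concentration and \eqref{eta},
\[
\E\Big(\sum_{\text{cells}}\sup e^{\eta_n}\Big)^\lambda\le Ce^{(1+\lambda^2\gamma^2/2)(L-n)}\le Ce^{\lambda\sqrt2\gamma(L-n)}.
\]
The last step uses $(\lambda\gamma-\sqrt2)^2=O(1/L)$. By Markov's inequality, with probability tending to one,
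\begin{equation}\label{up}
\max\Big(\sup_{J_n}Z,\ \delta^{-1}\int_{J_n}Z\,du\Big)\le L^Ce^{Y_n}\quad\text{for all }n .
\end{equation}

Fix $n_0$ with $\theta+e^{-n_0}<\theta_2$. Let $n=n(\delta)\ge n_0$ be nonrandom, with $L-n\to\infty$. Then $J_n$ contains a number of order $e^{L-n}$ of consecutive cells. By \eqref{eta}, formula \eqref{drz} applies to the averages of $\eta_n/\gamma$ over these cells. Using Jensen's inequality on the best cell, we obtain, with probability tending to one,
\begin{equation}\label{low}
\min\Big(\sup_{J_n}Z,\ \delta^{-1}\int_{J_n}Z\,du\Big)\ge L^{-C}e^{Y_n}.
\end{equation}
Apply this with $n=\lfloor jL/k\rfloor$, $0<j<k$, and let $k\to\infty$ after $\delta\to0$. The limits of the rescaled $Y$ are continuous, so \eqref{up} and \eqref{low} give
\begin{equation}\label{total}
\log\sup Z=Y^*+o_P(s_L),\qquad \log\Big(\delta^{-1}\int Z\,du\Big)=Y^*+o_P(s_L).
\end{equation}

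\head{Step 3.} Let $\hat n$ be the index of the zone containing $\hat\theta_\delta-\theta$. Then $\cA(\hat\theta_\delta)=\hat n+O(1)$, and $Y_{\hat n}\ge Y^*-o_P(s_L)$ by \eqref{up} and \eqref{total}.

For the BE, note that adding $ct\,dt$ to $dw_t$ adds $cu\int f_0\,dt$ to $\log(Z(u)/Z(0))$. The integral $\int f_0\,dt$ is bounded away from zero and infinity. So Proposition 4 applies to $Z/Z(0)$, with $\psi(u)$ a fixed positive multiple of $u$ and $\mu$ the shifted prior. Together with \eqref{low} for $n=n_0$ it gives the first inequality below, and \eqref{up} gives the second:
\[
Y_{n_0}-Y^*-o_P(s_L)\le\log|\tilde\theta_\delta-\theta|\le\max_n(Y_n-n)-Y^*+o_P(s_L).
\]
In case (ii), both $Y_{n_0}$ and $\max_n(Y_n-n)$ equal $Y_0+O_P(1)$. Since $B_s+\kappa s$ has almost surely a unique maximizer, the joint convergence follows. In case (iii), $\hat n/L\to1$, and the two bounds equal $-\beta L$ and $-\min(1,\beta)L$ up to $o_P(L)$. Adding $\delta$ to the error gives the stated limit.

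\head{Step 4.} It remains to prove \eqref{opt}. Let $\theta$ have the law $\pi$, and let $\Pi(\theta)$ be the posterior mass of $[\theta-2\delta^x,\theta+2\delta^x]$. Fix $\eta>0$. Given $X$, the set of $\theta$ with $|\bar\theta_\delta-\theta|\le\delta^x$ and $\Pi(\theta)\le\eta$ lies within distance $2\delta^x$ of any of its points. Its posterior mass is therefore at most $\eta$, and
\[
P(|\bar\theta_\delta-\theta|\le\delta^x)\le\eta+P(\Pi(\theta)>\eta).
\]
For each interior $\theta$, \eqref{up} and \eqref{total} give $\log\Pi(\theta)\le\max_{n\ge xL-3}Y_n-Y^*+o_P(\sqrt L)$. Hence $\limsup P_\theta(\Pi(\theta)>\eta)\le P(\tau\ge x)$. Integrating over $\theta$ and letting $\eta\to0$ completes the proof.

\sect{5. The limit variables $\zeta_H$ and $\xi_H$ for small $H$.}

Write $W=W^H$, $Z=Z^{(H)}$ and $R_x=(x/H)^{1/(2H)}$. Put
\[
p(v)=\begin{cases}v/2,&0\le v\le2,\\ \sqrt{2v}-1,&v\ge2,\end{cases}\qquad\qquad \cF(x)=\int_0^x\frac{p(v)}{2v}\,dv .
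\]
We use two classical facts about Derrida's random energy model \cite[Chapter 9]{Bov}. For independent standard normal $V_1,\dots,V_M$, as $M\to\infty$,
\begin{equation}\label{rem}
\E\max_iV_i\sim\sqrt{2\log M},\qquad \frac1{\log M}\,\E\log\Big(\frac1M\sum_ie^{\sqrt{v\log M}\,V_i}\Big)\to p(v).
\end{equation}
The second limit is locally uniform in $v$, by monotonicity. The next proposition compares fBm with the hierarchical version of this model \cite[Chapter 10]{Bov}.

\head{Proposition 5.} \textit{Let $x>0$, and let $J\subset[-R_x,R_x]$ be an interval of length at least $R_x/2$. As $H\to0$, in mean and in probability,}
\[
H\max_JW\to\sqrt{2x},\qquad H\log\Big(R_x^{-1}\int_Je^{W_u}du\Big)\to\cF(x).
\]

\head{Proof.} Before multiplication by $H$, both functionals are $1$-Lipschitz in the uniform norm. By Gaussian concentration their variances are at most $x/H$, so only the means need to be found. By self-similarity and stationarity of increments we may consider $\sqrt{x'/H}\,W$ on $[0,1]$, where $x'\to x$. Both means increase with the variances of the increments. This is the Sudakov--Fernique inequality, whose proof in \cite[Theorem 2.2.3]{AT} proceeds through the logarithm of a sum of exponentials.

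Consider an $M$-ary tree with $K$ levels $j=0,\dots,K-1$. Its edges at level $j$ carry independent centred normal variables of variance $v_j$, where $v_0\ge v_1\ge\cdots$. For a vertex at depth $j$, let $A_j$ be the average, over the leaves below it, of the exponential of the sum along the path from that vertex. Subadditivity gives, for $0<\lambda\le1$,
\[
(\E A_j^\lambda)^{1/\lambda}\le M^{1/\lambda-1}e^{\lambda v_j/2}(\E A_{j+1}^\lambda)^{1/\lambda}.
\]
We iterate this with the nondecreasing exponents $\lambda_j=\min(1,\sqrt{2\log M/v_j})$. For a lower bound we apply Jensen's inequality at each level, with weights proportional to the exponentials of the edge variables. The result is
\[
\sum_j\E\log\Big(\frac1M\sum_ie^{\sqrt{v_j}\,V_i}\Big)\le\E\log A_0\le\sum_jp(v_j/\log M)\log M .
\]
For the maximum over leaves, the same recursion holds for all $\lambda>0$ with $M^{1/\lambda}$ in place of $M^{1/\lambda-1}$. A lower bound comes from choosing the largest edge at each level. The expected maximal sum therefore lies between $\sum_j\sqrt{v_j}\,\E\max_iV_i$ and $\sum_j\sqrt{2v_j\log M}$.

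Fix $s>0$ and take $M=\lceil e^{s/(2H)}\rceil$. For the upper bounds, identify the leaves with the points $iM^{-K}$, $0\le i<M^K$, and define $v_j$, $j\ge0$, by $2\sum_{i\ge j}v_i=(x'/H)M^{-2Hj}$. Add to each leaf an independent normal variable of variance $\sum_{i\ge K}v_i$. The increments of this field dominate those of $\sqrt{x'/H}\,W$. As $K\to\infty$ with $H$ fixed, the expected maximum of the absolute values of the added variables tends to zero. So the two upper bounds hold for $\sqrt{x'/H}\,W$, with sums over all $j\ge0$.

For the lower bounds, fix $K$ and keep only the points of $[0,1]$ whose first $K$ digits in base $2M$ are even. They form $M^K$ intervals of total length $2^{-K}$, which we identify with the leaves. Points that separate at level $j$ are at distance at least $(2M)^{-j-1}$. So, with $2\sum_{i\ge j}v_i=(x'/H)(2M)^{-2H(j+1)}$, the first $K$ levels of the tree have smaller increments than $\sqrt{x'/H}\,W$.

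As $H\to0$ we have $H\log M\to s/2$. The ratio $v_j/\log M$ tends to $xe^{-sj}(1-e^{-s})/s$ in the first construction, and to $e^{-s}$ times this in the second. Apply \eqref{rem}, and then let $K\to\infty$ and $s\to0$. The upper and lower bounds become Riemann sums for the same integrals,
\[
\frac12\int_0^\infty\sqrt{2xe^{-t}}\,dt=\sqrt{2x},\qquad \frac12\int_0^\infty p(xe^{-t})\,dt=\cF(x).
\]
This completes the proof.

\head{Proof of Theorem 3.} For $k=0,1$ and a set $J$, write
\[
I_k(J)=H\log\Big(H^{\frac{k+1}{2H}}\int_J|u|^kZ_u\,du\Big),\qquad \mu_k(x)=\frac{k+1}2\log x+\cF(x)-\frac x2 .
\]
For $J=[R_x/2,R_x]$, Proposition 5 gives
\begin{equation}\label{ring}
H\max_J\log Z\to\sqrt{2x}-x/2,\qquad I_k(J)\to\mu_k(x).
\end{equation}
For $J=\{R_y\le|u|\le R_x\}$, $0\le y<x$, it gives the same expressions as upper bounds, with the extra term $(x-y)/2+o_P(1)$.

Large $x$ can be neglected. Indeed, self-similarity gives $\E\max_{|u|\le R_{2x}}W\le C\sqrt x/H$ for all $x$ and small $H$. Let $x_0$ be large. By Gaussian concentration and a union bound, with probability tending to one we have $Z_u\le e^{-x/(4H)}$ on $R_x\le|u|\le R_{2x}$ for all $x=2^jx_0$, $j\ge0$. Thus the values of $H\max\log Z$ and $I_k$ on $\{|u|\ge R_{x_0}\}$ can be made arbitrarily negative by the choice of $x_0$.

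Now take a fine partition of $[0,x_0]$. The function $\sqrt{2x}-x/2$ has its unique maximum at $x=2$, so $H|\xi_H|^{2H}\to2$. In the same way $I_k(\mathbb R)\to\max\mu_k$. Since
\[
\mu_k'(x)=\frac{k+1+p(x)-x}{2x},
\]
the maximizer of $\mu_0$ is $2$, and that of $\mu_1$ is $x_*=2+\sqrt3$.

To replace $\int|u|Z\,du$ by $|\int uZ\,du|$, put $R=R_{x_*}$ and
\[
\psi(u)=\frac H5\big(|u+R|^{2H}-|u-R|^{2H}\big)=\mathrm{Cov}\Big(W_u,\frac{2H}5(W_R-W_{-R})\Big).
\]
Its Cameron--Martin norm is $O(\sqrt H)$, and $u\psi(u)\ge0$. For small $H$ we have $|\psi|\le1$ everywhere and $\psi\ge H/C$ on $[R/2,R]$. By Proposition 4, with probability tending to one,
\[
H^2\int_{R/2}^RuZ_u\,du\le\Big|\int uZ_u\,du\Big|\le\int|u|Z_u\,du .
\]
By \eqref{ring}, both sides have the same exponential order. Therefore, in probability,
\[
\log(H|\zeta_H|^{2H})\to2\mu_1(x_*)-2\mu_0(2)=\log x_*-(\sqrt{x_*}-\sqrt2)^2=\log(2+\sqrt3)+\sqrt3-2 .
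\]
This completes the proof.

\sect{6. Conclusions.}

Together with \cite{KKNH}, these results describe the location problem for power cusps at and below the threshold of finite energy as well as above it. For an arbitrary monotone cusp of infinite energy and an arbitrary prior, the series \eqref{R} separates two alternatives: the location is determined exactly, or the law of the observations is equivalent to that of pure noise. At $H=0$ the BE and the MLE have different rates when $2\le\gamma^2<2+\sqrt3$. For small positive $H$, the ordering of the two estimators by variance is opposite to their ordering by the length of symmetric confidence intervals. Theorems 2 and 3 give the errors on a logarithmic scale only, and Theorem 1 does not cover oscillating singularities.

\end{document}
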